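# An Approximability Dichotomy for Ground-Set-Cost Budgeted Maximum Coverage with Finitely Many Forbidden Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ground-set-cost budgeted maximum coverage problem (GBMC), one selects hyperedges of an $n$-vertex hypergraph to maximize the profit of the covered vertices, subject to a budget on their cost. The problem is known to be as hard as Densest $k$-Subgraph on *expansions* of graphs, which arise by adding a private third vertex to every edge. We prove a converse. Let $\sigma\ge 1$ bound the number of edges per vertex of every graph whose expansion occurs as a pattern (trace) in the input. We show the following. (i.) For every fixed bound $D$ on the VC-dimension, GBMC has a randomized polynomial-time $(\sigma\log n)^{-O(D^2)}$-approximation algorithm. In particular, bounded $\sigma$ alone gives a polylogarithmic approximation. (ii.) If $\sigma$ and the degeneracy of the incidence graph are both bounded, a constant factor is achievable. (iii.) Every class defined by finitely many forbidden patterns falls into one of two cases. If some forbidden pattern occurs in the expansion of a forest, GBMC has a polylogarithmic approximation on the class. Otherwise, assuming the randomized exponential time hypothesis, it has no $n^{-1/(\log\log n)^{\gamma}}$-approximation there, where $\gamma$ is an absolute constant.

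**Keywords** Maximum coverage problem · Approximation algorithms · Hypergraphs · Forbidden patterns · Densest $k$-Subgraph

## 1 Introduction

An instance of the *ground-set-cost budgeted maximum coverage problem (GBMC)* consists of a hypergraph $H=(V,E)$, costs and profits $c,p:V\to\mathbb{R}_{\ge0}$, and a budget $B$. The cost and profit of a vertex set are sums over its elements. For $F\subseteq E$ we put $c(F)=c(\cup F)$ and $p(F)=p(\cup F)$. The task is to maximize $p(F)$ subject to $c(F)\le B$.

Van Heuven van Staereling, de Keijzer and Schäfer [1] introduced GBMC as a model of bid optimization in sponsored search. They gave constant-factor algorithms for graphs and for bounded vertex degree. They also gave an approximation scheme for hypergraphs that become Berge-acyclic when a bounded number of hyperedges are deleted.

On the negative side, they presented a reduction from Densest $k$-Subgraph, due to Huang. It replaces a simple graph $G$ by its *expansion* $G^+$, in which each edge $uv$ becomes a hyperedge $\{u,v,w_{uv}\}$ with a new vertex $w_{uv}$. The old vertices carry the cost and the new ones carry the profit.

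This leaves open where the boundary between the easy and the hard hypergraphs lies. We show that excluding dense expansions is enough for a polylogarithmic approximation.

**Definition 1** A hypergraph $H=(V,E)$ *contains* a hypergraph $P$ (a *pattern*) if there is an injection $\varphi:V(P)\to V$ such that for every hyperedge $h$ of $P$, some $e\in E$ satisfies $e\cap\varphi(V(P))=\varphi(h)$. For a set $\mathcal P$ of patterns, $H$ is *$\mathcal P$-free* if it contains no member of $\mathcal P$.

**Definition 2** The *expansion density* $\sigma=\sigma(H)$ is the least positive integer such that $|E(G)|\le\sigma|V(G)|$ for every graph $G$ whose expansion is contained in $H$.

**Example 1** Every graph has $\sigma=1$, however dense it is. So does every totally balanced hypergraph (one that contains no cycle graph), and hence every Berge-acyclic hypergraph. Maximum degree $d$ gives $\sigma\le d$. Suppose the vertices are points in the plane and the hyperedges are cut out by disks of arbitrary radii. Then every graph in Definition 2 is a subgraph of a Delaunay graph, so $\sigma\le3$.

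**Our Contributions** All algorithms below are randomized and run in polynomial time.

1. For an arbitrary hypergraph, we find a family of hyperedges whose cost-efficiency is within a factor $O(\sigma^2\log^3 n)$ of the optimal profit per unit of budget (Section 2). The family may exceed the budget. We round a linear program, and show that if the rounding failed, a random sample from the fractional solution would contain a dense expansion.
2. For VC-dimension at most a constant $D$, we obtain a $(\sigma\log n)^{-O(D^2)}$-approximation that respects the budget (Section 3). Since $D=O(\sigma^2)$, this is polylogarithmic whenever $\sigma$ is bounded.
3. If the incidence graph has bounded degeneracy and $\sigma$ is bounded, we obtain a constant factor (Section 4). This covers all the tractable classes of [1], although the specialized algorithms there have better guarantees.
4. We classify all classes defined by finitely many forbidden patterns (Section 5). On each of them, GBMC either has a polylogarithmic approximation or is hard within an almost polynomial factor under the randomized exponential time hypothesis. In the first case the factor becomes constant if the hyperedges have bounded size.

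Section 6 gives a consequence for bid optimization with arbitrarily many bid levels.

**Related Work** With costs on the hyperedges, the optimal factor is $1-1/e$ [2]. The bidding model behind GBMC is due to Feldman et al. [3]. The graph case is essentially the undirected 1-neighbour knapsack problem [5]. With private profits, GBMC becomes the set-union knapsack problem [6], which includes Densest $k$-Subhypergraph [7].

The minimization counterpart of GBMC is Red-Blue Set Cover. It has an $\tilde O(|E|^{1/3})$-approximation in general [8], an approximation scheme for unit squares [9], and a constant-factor approximation for unit disks [10]. For covering problems with costs on the sets, sparsity of traces has been exploited through shallow-cell complexity [11, 12]. Our hypothesis asks for sparse traces only in irredundant subfamilies (Lemma 1), which is why it includes dense graphs.

The observation that an irredundant solution in a graph is a union of stars [1, Lemma 10] was our starting point. We also borrow several standard techniques:

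- the flow relaxation and tree rounding of Garg, Konjevod and Ravi [13];
- the sampling argument of Clarkson and Shor [14];
- random least elements as representatives of sets, as in [15];
- the deletion method of Erdős [16].

**Preliminaries** We write $n=|V|$ and $\lambda=\lceil\log_2 n\rceil+5$, and we assume that the optimal profit $OPT$ is positive. Approximation factors are at most 1. Randomized steps are repeated so that each algorithm succeeds with probability at least $2/3$. The algorithms need only an upper bound on $\sigma$, and they can try all values up to $n$. Deleting hyperedges does not increase $\sigma$.

The *trace* of $e$ on $X\subseteq V$ is $e\cap X$. The *VC-dimension* is the largest size of a set all of whose subsets are traces, and $D\ge1$ denotes an upper bound on it. If $H$ omits some pattern on $t$ vertices, its VC-dimension is less than $t$. Since $H$ omits $K_{2\sigma+2}^+$, we may take $D=O(\sigma^2)$. We use three known facts.

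- **(F1)** There are at most $(|X|+1)^D$ traces on any set $X$ [17].
- **(F2)** For every distribution $\mu$ on $E$, some $O(2^D)$ hyperedges in its support cover all vertices $v$ with $\mu\{e:v\in e\}\ge1/4$. This is the $\varepsilon$-net theorem [18] for the dual hypergraph, whose VC-dimension is less than $2^{D+1}$ [19].
- **(F3)** Fix a probability measure on $V$ and $\varepsilon\in(0,1)$. A family of hyperedges whose pairwise symmetric differences have measure greater than $\varepsilon$ has size $O_D(\varepsilon^{-D})$ [20].

A family $F\subseteq E$ is *irredundant* if each member has a *private* vertex, that is, one lying in no other member. Every family has an irredundant subfamily with the same union.

**Lemma 1** *Let $F$ be irredundant and let $X\subseteq V$.*

*(a) At most $\sigma|X|$ two-element sets are traces on $X$ of members of $F$.*

*(b) For $r\ge2$, at most $3r\sigma|X|$ pairs of vertices of $X$ lie in some $e\in F$ with $|e\cap X|\le r$.*

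*Proof* Suppose (a) fails. In the graph formed by these traces, repeatedly delete vertices of degree at most $\sigma$. What remains is a graph $G$ with more than $\sigma|V(G)|$ edges and minimum degree at least 2. Choose a member of $F$ for each edge of $G$. Their private vertices lie outside $V(G)$, because each vertex of $G$ is in two chosen members. So $H$ contains $G^+$, a contradiction.

For (b), keep each vertex of $X$ independently with probability $1/r$. Each pair in question becomes a trace on the sample with probability at least $r^{-2}(1-1/r)^{r-2}\ge1/(3r^2)$. By (a), the expected number of two-element traces is at most $\sigma|X|/r$. $\square$

**Lemma 2** *Let $B>0$, and let items be placed at the nodes of a rooted tree with non-negative node costs. Suppose the root path of each item costs at most $B/2$, and the union of these paths costs $W$. Then the items can be efficiently split into at most $1+2W/B$ groups such that the union of the root paths of each group costs at most $B$.*

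*Proof* List the items in depth-first preorder. Let $d_i$ be the cost of the part of the $i$th path that lies on no earlier path. In this order, that part is exactly the part not on the $(i-1)$st path. So the paths of items $a,\dots,b$ together cost at most $B/2+\sum_{a<i\le b}d_i$. Start a new group whenever the sum would exceed $B/2$. As $\sum_i d_i=W$, this happens at most $2W/B$ times. $\square$

## 2 GBMC with a relaxed budget

In this section the hypergraph is arbitrary, all hidden constants are absolute, and the output may exceed the budget.

**Theorem 3** *Suppose $B>0$ and every hyperedge costs at most $B$. In randomized polynomial time one can find $F\subseteq E$ with*
$$p(F)\ \ge\ \Omega\Big(\frac{1}{\sigma^2\lambda^3}\Big)\cdot\Big(1+\frac{c(F)}{B}\Big)\cdot OPT.$$

We prove a rounding lemma in Section 2.1 and derive the theorem in Section 2.2.

### 2.1 Rounding a fractional cover

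**Lemma 4** *Let $U\subseteq V$ with $p(U)>0$. For each $u\in U$, let $f_u$ be a distribution on the hyperedges containing $u$. Suppose that*
$$\Pr_{e\sim f_u}[v\in e]\le y_v\quad\text{for all }u\in U,\ v\in V,\qquad\text{and}\qquad\sum_v c(v)y_v\le C,$$
*where $C>0$. In randomized polynomial time one can find $F\subseteq E$ with $c(F)=O(\sigma^2\lambda C)$ and $p(F)=\Omega(p(U)/\lambda)$.*

*Proof* Put $K=8\sigma$, $\delta=1/(20K)$, $y'=2\lambda y$ and $C'=2\lambda C$.

**Step 1: Buying the heavy vertices.** Call $v$ *heavy* if $y'_v>\delta$, and let $Z_0$ be the set of heavy vertices. Then $c(Z_0)\le20KC'$. Every $u\in U$ is heavy, since $y_u\ge1$. Let $c'$ equal $0$ on $Z_0$ and $c$ elsewhere. It suffices to find a family with the required profit and $c'$-cost $O(K^2C')$.

**Step 2: Fixing a cost scale.** For each $u$, Markov's inequality gives $c'(e)\le2C$ with $f_u$-probability at least $1/2$. Cover $[0,2C]$ by at most $\lambda$ intervals, namely $[0,C/n]$ and intervals of the form $(s,2s]$. Assign each $u$ to an interval that contains $c'(e)$ with probability at least $1/(2\lambda)$. Some interval receives a set $U_1$ with $p(U_1)\ge p(U)/\lambda$.

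If this interval is $[0,C/n]$, we take one such hyperedge for each $u\in U_1$ and are done. Otherwise it is $(s,2s]$. For $u\in U_1$, let $g_u$ be $f_u$ conditioned on $c'(e)\in(s,2s]$. Then $\Pr_{e\sim g_u}[v\in e]\le y'_v$, and therefore $s\le C'$. Put $M=\lceil KC'/s\rceil$, so that $Ms\le2KC'$.

**Step 3: Taking the very profitable hyperedges.** While some hyperedge with $c'(e)\le2s$ covers more than $p(U_1)/(20M)$ of the still uncovered profit of $U_1$, select it. This selects at most $20M$ hyperedges, of total $c'$-cost at most $40Ms$. If they cover half of $p(U_1)$, we are done.

Otherwise let $\pi$ be the distribution proportional to $p$ on the uncovered part of $U_1$. Then
$$\pi(e)\le\frac1{10M}\qquad\text{whenever }c'(e)\le2s.\tag{1}$$

**Step 4: Sampling tokens.** Let $\nu$ be the following distribution on triples $(\mathbf u,\mathbf e,\mathbf x)$. Draw $\mathbf u\sim\pi$, then $\mathbf e\sim g_{\mathbf u}$, and then a *token* $\mathbf x\in\mathbf e$ with probability proportional to $c'$. Tokens are never heavy. For $u$ in the support of $\pi$ put $q_u(x)=\nu(\mathbf x=x\mid\mathbf u=u)$, and let $r_x=\max_u q_u(x)$. Since $r_x\le y'_xc'(x)/s$, we have
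$$\sum_x r_x\le\frac{C'}{s},\qquad\text{and}\qquad\sum_{x\in e}r_x\le2\delta\ \text{ whenever }c'(e)\le2s.\tag{2}$$
In particular, $r_x\le2\delta$ for all $x$. Define the following sets, the second for each $x$ with $r_x>0$:
$$Z=\Big\{v:\ \nu(v\in\mathbf e)\ge\frac1{10KM}\Big\},\qquad Z_x=\Big\{v:\ \nu(\mathbf x=x,\ v\in\mathbf e)\ge\frac{r_x}{10M}\Big\}.$$
As $c'(\mathbf e)\le2s$ always holds,
$$c'(Z)\le20KMs,\qquad\sum_x r_x\,c'(Z_x)\le20Ms.\tag{3}$$
The algorithm picks each $x$ independently with probability $r_x$. It outputs all hyperedges contained in the union of $Z_0$, $Z$ and the sets $Z_x$ of the picked tokens.

Call a triple $(u,e,x)$ in the support of $\nu$ *enclosed* if $e\subseteq Z_0\cup Z\cup Z_x$. The next claim is the only place where this proof uses the expansion density.

**Claim 5** *A triple drawn from $\nu$ is enclosed with probability at least $1/2$.*

*Proof* Suppose not. For each triple that is not enclosed, fix a vertex $w\in e\setminus(Z_0\cup Z\cup Z_x)$. Consider the following experiment.

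- Put each $x$ into a set $X$ independently with probability $Kr_x\le1/10$.
- Draw $u_1,\dots,u_M$ independently from $\pi$.
- For each $i$ and each $x\in X$, independently create a *link* $(i,x)$ with probability $q_{u_i}(x)/r_x$. Give the link a hyperedge drawn from $\nu(\,\cdot\mid\mathbf u=u_i,\mathbf x=x)$.

For fixed $i$, the event that $u_i=u$ and that link $(i,x)$ exists with hyperedge $e$ has probability $K\nu(u,e,x)$. Condition on this event for a triple that is not enclosed, with its vertex $w$. Call the link *clean* if none of the following five events occurs.

1. The hyperedge $e$ contains an element of $X\setminus\{x\}$. By (2), this has probability at most $2K\delta=1/10$.
2. The hyperedge $e$ contains some $u_j$ with $j\ne i$. By (1), this has probability at most $1/10$.
3. The hyperedge of a link $(j,x)$ with $j\ne i$ contains $w$. This has probability at most $M\,\nu(\mathbf x=x,\,w\in\mathbf e)/r_x\le1/10$, because $w\notin Z_x$.
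4. The hyperedge of a link $(j,x')$ with $j\ne i$ and $x'\ne x$ contains $w$. This has probability at most $MK\,\nu(w\in\mathbf e)\le1/10$, because $w\notin Z$.
5. The hyperedge of a link $(i,x')$ with $x'\ne x$ contains $w$. This has probability at most $Ky'_w\le1/20$, because $w\notin Z_0$.

So the link is clean with probability greater than $1/2$. Summing over $i$ and over the triples that are not enclosed, the expected number of clean links exceeds $MK/4=2\sigma M$.

Since events 3–5 do not occur, the hyperedges of the clean links form an irredundant family. Since events 1 and 2 do not occur, the trace of a clean link $(i,x)$ on $X\cup\{u_1,\dots,u_M\}$ is $\{u_i,x\}$. This trace has two elements and determines the link: $u_i$ is heavy, $x$ is not, and $u_j\neq u_i$ for $j\ne i$.

By Lemma 1(a), there are at most $\sigma(M+|X|)$ clean links. By (2), the expectation of this bound is at most $\sigma(M+KC'/s)\le2\sigma M$, a contradiction. $\square$

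We now finish the proof of Lemma 4. Let $t_u$ be the probability that the triple is enclosed, given $\mathbf u=u$. The tokens $x$ that occur in an enclosed triple with $u$ satisfy $\sum r_x\ge\sum q_u(x)\ge t_u$. If any of them is picked, the output covers $u$. This happens with probability at least $1-\exp(-t_u)\ge t_u/2$.

By Claim 5, the covered set has expected $\pi$-measure at least $1/4$. So its measure is at least $1/8$ with probability at least $1/7$. By (3), the picked sets $Z_x$ have total $c'$-cost above $280Ms$ with probability at most $1/14$. Hence, with probability at least $1/14$, the output has profit at least $p(U_1)/16$ and $c'$-cost $O(KMs)=O(K^2C')$. $\square$

### 2.2 Proof of Theorem 3

We solve the following linear program, with non-negative variables $y_v$, $z_u$, and $f_{u,e}$ for $u\in e$:
$$\max\sum_u p(u)z_u\quad\text{s.t.}\quad z_u=\sum_{e\ni u}f_{u,e}\le1\ \ \forall u,\qquad\sum_{e\ni u,v}f_{u,e}\le y_v\ \ \forall u,v,\qquad\sum_v c(v)y_v\le B.$$
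Its value $\Lambda$ is at least $OPT$: assign each vertex covered by an optimal solution to one of its hyperedges, and let $y$ indicate the covered set.

Every single hyperedge is feasible, so $p(u)\le\Lambda$ whenever $z_u>0$. The vertices with $z_u<1/(2n)$ therefore contribute at most $\Lambda/2$. Grouping the others by powers of two, we find $z\in(0,1]$ such that $U=\{u:z\le z_u<2z\}$ satisfies $z\,p(U)\ge\Lambda/(4\lambda)$.

Apply Lemma 4 to the distributions $f_{u,e}/z_u$, the vector $y/z$, and $C=B/z$. The resulting family satisfies $1+c(F)/B=O(\sigma^2\lambda/z)$ and $p(F)=\Omega(\Lambda/(z\lambda^2))$. $\square$

## 3 GBMC with bounded VC-dimension

We now restore the hard budget.

**Theorem 6** *For every fixed $D\ge1$, there is a randomized polynomial-time $(\sigma\log n)^{-O(D^2)}$-approximation algorithm for GBMC on hypergraphs of VC-dimension at most $D$.*

We first make every hyperedge cheap compared with the budget. We then cut the family of Theorem 3 into feasible pieces.

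### 3.1 Making the hyperedges cheap

**Definition 3** Let $N\subseteq E$ with $c(N)\le B$, and let $\eta\in(0,1)$. The *$(N,\eta)$-residual instance* is obtained by setting the costs on $\cup N$ to zero, replacing the budget by $B'=B-c(N)$, and deleting all hyperedges whose new cost exceeds $\eta B'$.

A feasible solution of the residual instance is feasible for the original one, with the same profit. If $B'=0$, taking all remaining hyperedges is optimal, so we disregard this case when solving residual instances.

**Lemma 7** *For every $\eta\in(0,1)$, there is a feasible set $N$ of $O(2^D)$ hyperedges such that the $(N,\eta)$-residual instance has optimal profit $\Omega_D(\eta^D)\cdot OPT$.*

*Proof* Let $F$ be optimal. Assign each covered vertex to one member of $F$ that contains it, and let $\mu(e)$ be the fraction of $OPT$ assigned to $e$. Then $p(F')\ge\mu(F')\,OPT$ for every $F'\subseteq F$.

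Take $N_0\subseteq F$ as in (F2), and put $R=(\cup F)\setminus(\cup N_0)$. If $c(R)=0$, then $N=N_0$ works. Otherwise, $\mathbb E_{e\sim\mu}\,c(e\cap R)\le c(R)/4$. So the family $F_1=\{e\in F:c(e\cap R)\le c(R)/2\}$ has $\mu(F_1)\ge1/2$.

Give $V$ the probability measure proportional to $c$ on $R$. Take a maximal subfamily of $F_1$ whose pairwise symmetric differences have measure greater than $\eta/2$. By (F3) and maximality, it has a member $e_0$ for which
$$F_2=\{e\in F_1:\ c((e\setminus e_0)\cap R)\le\eta\,c(R)/2\}$$
satisfies $\mu(F_2)=\Omega_D(\eta^D)$.

Let $N=N_0\cup\{e_0\}$. Then $B'\ge c(R)-c(e_0\cap R)\ge c(R)/2$, so no member of $F_2$ is deleted. The residual cost of $F_2$ is at most $c(F)-c(N)\le B'$. $\square$

### 3.2 Splitting an irredundant family

Define
$$r=15\lambda,\qquad\Delta=12r\sigma\lambda^2,\qquad Q=(\Delta+2)^{D+2},\qquad\alpha=6\lambda Q=(\sigma\lambda)^{O(D)}.$$

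**Lemma 8** *Let $B>0$, and let $F$ be irredundant with $c(e)\le B/(96\alpha)$ for all $e\in F$. In randomized polynomial time one can find $F'\subseteq F$ with $c(F')\le B$ and*
$$p(F')\ge\frac{p(F)}{48\alpha\,(1+c(F)/B)}.$$

*Proof* Put $W=c(F)$ and $s=B/(96\alpha)$. We may assume $W>B$ and $p(F)>0$. Define profit shares $\mu$ on $F$ as in Lemma 7. Irredundancy gives $|F|\le n$. Discard the members with $\mu(e)<1/(2n)$, which loses measure at most $1/2$. From now on we consider only the remaining hyperedges and their vertices.

Let $d(v)=\mu\{e:v\in e\}\in[1/(2n),1]$. Partition the vertices into at most $\lambda$ *levels*, within each of which $d$ varies by a factor of at most 2. Put
$$w(v)=\frac13\Big(\frac{c(v)}W+\frac{c(v)d(v)}s+\frac1n\Big).$$
The total weight is at most 1, because $\sum_v c(v)d(v)=\sum_e\mu(e)c(e)\le s$.

**Step 1: A random tree.** Draw independent uniform numbers $\xi_v\in[0,1]$. The *rank* of $v$ is the least integer $j\ge0$ with $\xi_v\le2^jw(v)$. At most $\lambda$ ranks are possible. Let $X_j$ be the set of vertices of rank at most $j$, so that $\mathbb E|X_j|\le2^j$. Order the vertices by rank, breaking ties in a fixed way.

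The *leaders* of a vertex set are its first vertices in each of the levels that it meets. List the leaders of each hyperedge in increasing order. The prefixes of these lists are the nodes of a tree rooted at the empty list. Each hyperedge is placed at its full list, and it *passes through* the prefixes of that list.

For a non-root node $a$, let $z(a)$ be its last vertex. The *bag* $S_a$ consists of the vertices in the level of $z(a)$ that lie in a hyperedge passing through $a$. The root has an empty bag. Each hyperedge is covered by the bags on its root path.

We will show that
$$\mathbb E\sum_a w(S_a)\le\alpha.\tag{4}$$

**Step 2: A likely event.** Call the ranks *good* if the following holds for every hyperedge $e$ and every level that $e$ meets. If the leader of $e$ in that level has rank $j$, then $e$ has at most $r$ vertices of $X_{j+1}$ in that level.

Fix $e$, the level and $j$. Suppose first that $j\ge1$. Given $X_{j+1}$, each of its elements lies in $X_{j-1}$ independently with probability at least $1/4$. A violation requires more than $r$ of them to avoid $X_{j-1}$, so it has probability at most $(3/4)^r$. For $j=0$, a violation has probability at most $\Pr[|X_1|\ge r]\le2^r/r!\le(3/4)^r$. Hence the ranks fail to be good with probability at most $n\lambda^2(3/4)^r\le n^{-2}$.

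**Step 3: Counting.** Fix $j$. Let $N_j$ be the number of pairs $(a,v)$ such that $z(a)$ has rank $j$ and $v\in S_a\cap X_{j+1}$. For each pair, choose a *witness*: a hyperedge that passes through $a$ and contains $v$. The witness and $v$ determine $a$, so $N_j\le n^2$ always. We claim that good ranks imply $N_j\le Q|X_{j+1}|$.

The *signature* of $(a,v)$ is the set consisting of $v$ and the vertices of $a$. A *cell* is the set of all vertices with a given level and rank, so there are at most $\lambda^2$ cells. With good ranks, a witness has at most $r$ vertices in each cell that meets its signature.

Form a graph on $X_{j+1}$ by joining two vertices if they lie in a common signature. Consider $Y\subseteq X_{j+1}$ and two cells $A,A'$, possibly equal. By Lemma 1(b), at most $6r\sigma|Y\cap(A\cup A')|$ edges join $Y\cap A$ to $Y\cap A'$. Summing over unordered pairs of cells shows that $Y$ spans at most $6r\sigma\lambda^2|Y|$ edges. The graph therefore has an elimination order in which each vertex has at most $\Delta$ later neighbours. Let $Y_x$ consist of $x$ and its later neighbours. Every signature lies in some $Y_x$.

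Suppose that the signature of $(a,v)$ lies in $Y_x$ and that $e$ is its witness. Then $a$ is the list of those leaders of $e\cap Y_x$ that come no later than $z(a)$ in the rank order. Indeed, the leaders of $e$ up to $z(a)$ belong to $Y_x$, and in every other level all vertices of $e$ come after $z(a)$.

So the tuple $(x,\ e\cap Y_x,\ z(a),\ v)$ determines $(a,v)$. By (F1), there are at most $|X_{j+1}|(\Delta+2)^D(\Delta+1)^2$ such tuples. This proves the claim, and it gives
$$\mathbb E N_j\le2^{j+1}Q+1.$$

**Step 4: Proof of (4).** Let $W_j$ be the sum of $w(S_a)$ over the nodes $a$ for which $z(a)$ has rank $j$. These nodes and their bags are determined by $X_0,\dots,X_j$. Condition on these sets.

Every vertex $v$ of such a bag has rank at least $j$. If its rank is $j$, then $v\in X_{j+1}$ and $2^{j-1}w(v)\le1$. If its rank is larger, then $t=2^jw(v)<1$, and $v$ lies in $X_{j+1}$ with probability $(\min\{1,2t\}-t)/(1-t)\ge t$. In both cases the probability is at least $2^{j-1}w(v)$.

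Thus $\mathbb EN_j\ge2^{j-1}\,\mathbb EW_j$, which gives $\mathbb EW_j\le4Q+2\le6Q$. Summing over $j$ proves (4).

**Step 5: Cutting the tree.** With probability at least $1/2$ we have $\sum_a w(S_a)\le2\alpha$. Give node $a$ the cost $c(S_a)$. The whole tree then costs at most $6\alpha W$.

Every hyperedge passing through $a$ contains $z(a)$. So the $\mu$-weighted sum of the root path costs is at most
$$\sum_a d(z(a))\,c(S_a)\ \le\ 2\sum_a\sum_{v\in S_a}c(v)d(v)\ \le\ 12\alpha s=\frac B8.$$
The hyperedges whose root path costs more than $B/2$ thus have measure at most $1/4$, and measure at least $1/4$ remains. Lemma 2 splits the remaining hyperedges into at most $1+12\alpha W/B$ groups. Each group is covered by bags of total cost at most $B$. We return the group of largest measure. $\square$

### 3.3 Proof of Theorem 6

Put $\eta=1/(96\alpha)$ and enumerate the feasible sets $N$ of $O(2^D)$ hyperedges. In each $(N,\eta)$-residual instance, compute a family by Theorem 3, make it irredundant, and apply Lemma 8. Return the best feasible solution found.

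For the set $N$ of Lemma 7, the factors $1+c(F)/B'$ in Theorem 3 and Lemma 8 cancel. The profit obtained is
$$\Omega_D\big(\alpha^{-D-1}\sigma^{-2}\lambda^{-3}\big)\cdot OPT=(\sigma\log n)^{-O(D^2)}\cdot OPT.\qquad\square$$

## 4 GBMC when the incidence graph is degenerate

The *incidence graph* joins each hyperedge to its vertices. It is *$k$-degenerate* if each of its non-empty subgraphs has a node of degree at most $k$. This holds, for example, if all hyperedges have size at most $k$ or all vertices have degree at most $k$.

**Theorem 9** *For fixed $k\ge1$ and $\sigma$, GBMC has a randomized polynomial-time constant-factor approximation algorithm on hypergraphs with expansion density at most $\sigma$ and a $k$-degenerate incidence graph.*

*Proof* If all subsets of a $t$-element set are traces, the incidence graph has a $(t-1)$-regular subgraph. So the VC-dimension is at most $k+1$. By Lemma 7 and enumeration, we may assume at a constant loss that $B>0$ and that every hyperedge costs at most $B/2$.

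Orient the incidence graph so that all out-degrees are at most $k$, and let $e^\uparrow\subseteq e$ be the set of out-neighbours of $e$. Build a tree whose nodes are the prefixes of all orderings of all sets $e^\uparrow$. The root is free, and every other node has the cost of its last vertex. Below each full ordering of $e^\uparrow$, attach a leaf labelled $e$ with cost $c(e\setminus e^\uparrow)$. The tree has polynomial size. The root path of a leaf labelled $e$ has at most $k+2$ nodes and costs exactly $c(e)$. Any subtree containing the root costs at least as much as the family of its labels.

Let $F$ be an irredundant optimal solution. Join two vertices if both lie in $e^\uparrow$ for some $e\in F$, and consider $X\subseteq V$. A hyperedge with $|e\cap X|>2k$ receives more than $k$ arcs from $X$. There are at most $|X|$ such hyperedges, and they create at most $k^2|X|/2$ edges. By Lemma 1(b), the other hyperedges create at most $6k\sigma|X|$ edges within $X$.

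Hence $V$ can be ordered so that each vertex has at most $k^2+12k\sigma$ earlier neighbours. For each $e\in F$, use this order to choose a leaf labelled $e$. In the resulting subtree, each vertex is charged at most $A=2^{k^2+12k\sigma}+k$ times. So the subtree costs at most $AB$.

We now round as in [13]. Take variables $x_a\ge0$ for the nodes, equal to 1 at the root and non-increasing away from it. Take variables $f_{u,l}\ge0$ for each leaf $l$ and each vertex $u$ in its label. Require that
$$\sum_{l\text{ at or below }a}f_{u,l}\le x_a\quad\text{for all }u,a,\qquad\sum_a\mathrm{cost}(a)\,x_a\le AB.$$
Maximize $\sum_u p(u)z_u$, where $z_u=\sum_l f_{u,l}$. The optimum $\Lambda$ is at least $OPT$.

Retain the root. Retain each child $a$ of a retained node $b$ independently with probability $x_a/x_b$. The cost $W$ of the retained subtree has expectation at most $AB$. Let $Y_u$ be the sum of $f_{u,l}/x_l$ over the retained leaves. Then $\mathbb EY_u=z_u$. Grouping pairs of leaves by their lowest common ancestor gives
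$$\mathbb EY_u^2=\sum_{l,l'}\frac{f_{u,l}f_{u,l'}}{x_{\mathrm{lca}(l,l')}}\le(k+2)z_u,$$
where the sum is over leaves with positive flow. By the Cauchy–Schwarz inequality, $u$ is covered with probability at least $z_u/(k+2)$.

Let $P$ be the covered profit, and put $\beta=\Lambda/(2(k+2)(1+2A))$. The variable $P-\beta(1+2W/B)$ has expectation at least $\Lambda/(2(k+2))$ and never exceeds $n\Lambda$. It is therefore positive with probability at least $1/(2n(k+2))$. In that event, one of the groups given by Lemma 2 is feasible and has profit at least $\beta$. Polynomially many repetitions suffice. $\square$

## 5 GBMC with forbidden patterns

The randomized exponential time hypothesis states that for some $\varepsilon>0$, no bounded-error randomized algorithm decides 3-SAT on $t$ variables in time $O(2^{\varepsilon t})$.

**Theorem 10** *There is a constant $\gamma>0$ such that the following holds for every finite set $\mathcal P$ of patterns.*

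*(a) Suppose some member of $\mathcal P$ is contained in the expansion of a forest. Then GBMC on $\mathcal P$-free hypergraphs has a randomized polynomial-time $(\log n)^{-O_{\mathcal P}(1)}$-approximation algorithm. If the hyperedges also have bounded size, it has a constant-factor one.*

*(b) Otherwise, assuming the randomized exponential time hypothesis, no randomized polynomial-time algorithm achieves the factor $n^{-1/(\log\log n)^\gamma}$, even on 3-uniform $\mathcal P$-free hypergraphs.*

For example, forbidding a single hyperedge of size 3 gives the graph case and falls under (a). Forbidding any finite set of cycles falls under (b).

Part (b) rests on a theorem of Manurangsi [4]. It gives a constant $\gamma_0$ such that, under the exponential time hypothesis, no polynomial-time algorithm distinguishes the following two cases for an $N$-vertex graph and an integer $k$:

- the graph has a $k$-clique;
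- every $k$ vertices span at most $\binom k2N^{-1/(\log\log N)^{\gamma_0}}$ edges.

Under the randomized hypothesis, the same reduction rules out randomized algorithms. We need this hardness for graphs without short cycles. Let $\omega_k(G)$ be the largest number of edges spanned by at most $k$ vertices of $G$.

**Lemma 11** *Fix $g\ge3$. Let $G$ be an $N$-vertex graph with at least one edge, and let $2\le k\le N$ and $M=100N^{2g}$. In randomized polynomial time one can construct a graph $G'$ on $NM$ vertices, with no cycle of length at most $g$, such that with probability at least $0.9$,*
$$\tfrac14NM\,\omega_k(G)\ \le\ \omega_{kM}(G')\ \le\ 18NM\,\omega_k(G).$$

*Proof* Write $\omega=\omega_k(G)$. Replace each vertex by $M$ copies and each edge by a complete bipartite graph. Keep each new edge independently with probability $N/M$. Then delete one edge from every cycle of length at most $g$.

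The expected number of such cycles is at most $\sum_{i\le g}(NM)^i(N/M)^i\le2N^{2g}$. So with probability at least $0.92$, at most $M/4$ edges are deleted. The copies of an optimal set span $NM\omega$ kept edges in expectation. They span fewer than half that many with probability at most $\exp(-NM/8)$. This gives the lower bound.

For the upper bound, let $S$ be a set of at most $kM$ copies, containing a fraction $x_v$ of the copies of $v$. Let $R$ contain each $v$ independently with probability $x_v$. By averaging over $k$-subsets, $R$ spans at most $\omega\big(1+\frac{|R|(|R|-1)}{k(k-1)}\big)$ edges of $G$. Since $\mathbb E[|R|(|R|-1)]\le k^2$, taking expectations gives $\sum_{uv\in E(G)}x_ux_v\le3\omega$.

So $S$ spans at most $3NM\omega$ kept edges in expectation. By a Chernoff bound, it spans more than $18NM\omega$ with probability at most $2^{-18NM}$. A union bound over at most $2^{NM}$ sets completes the proof. $\square$

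*Proof of Theorem 10* (a) Suppose a member of $\mathcal P$ is contained in $T^+$, where $T$ is a forest on $t\ge1$ vertices. Containment is transitive, so a $\mathcal P$-free hypergraph does not contain $T^+$. A graph with more than $t$ edges per vertex has a subgraph of minimum degree greater than $t$, into which $T$ embeds greedily. Hence $\sigma\le t$, and the VC-dimension is $O(t^2)$. Theorems 6 and 9 now apply.

(b) Let $g\ge3$ bound the number of hyperedges in every member of $\mathcal P$, and construct $G'$ by Lemma 11. Suppose $(G')^+$ contained some $P\in\mathcal P$. The hyperedges witnessing this would come from at most $g$ edges of $G'$, and these edges form a forest. After adding isolated vertices if necessary, the expansion of that forest would contain $P$, contrary to assumption. So $(G')^+$ is $\mathcal P$-free.

As in [1, Proposition 17], give the vertices of $G'$ cost 1 and profit 0, and give the added vertices cost 0 and profit 1. With budget $kM$, the optimal profit is $\omega_{kM}(G')$. By Lemma 11, the gap of [4] shrinks by a factor of at most 72. The instance has $n=N^{O(g)}$ vertices. For large $N$, an approximation factor $n^{-1/(\log\log n)^{\gamma_0+1}}$ would therefore distinguish the two cases. We take $\gamma=\gamma_0+1$. $\square$

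## 6 Discussion

We return to budgeted bid optimization [1, 3]. An advertiser bids on keywords, and each query receives the highest bid among its adjacent keywords. The bid determines the cost and profit of the query, and the total cost must respect a budget. We assume that costs and profits are given as tables, are non-decreasing in the bid, and vanish at bid 0.

**Corollary 12** *Fix an integer $t\ge0$. Suppose that $|E(G)|\le t|V(G)|$ whenever the keyword–query graph has the incidence graph of $G^+$ as a subgraph, with keywords as hyperedges. Then budgeted bid optimization has a randomized polynomial-time approximation algorithm whose factor is polylogarithmic in the input size, for any number of bid levels.*

*Proof* The reduction of [1, Theorem 1] has a vertex for each query and bid level, and a hyperedge for each keyword and bid level. Hyperedges of the same keyword are nested. Vertices of the same query are *comparable*: every hyperedge containing the higher one contains the lower one.

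Suppose that $\sigma>t+1$. Then the hypergraph contains $G^+$ for some graph $G$ with more than $(t+1)|V(G)|$ edges and minimum degree at least 2. The hyperedges of $G^+$ are not nested, so they belong to distinct keywords. The vertices of $G$ are pairwise incomparable, so they belong to distinct queries. The same holds for the added vertices.

Delete the at most $|V(G)|$ edges whose added vertex shares a query with a vertex of $G$. The remaining graph violates the hypothesis. Hence $\sigma\le t+1$, and Theorem 6 applies. $\square$

The corollary covers planar keyword–query graphs, queries of bounded degree, and keywords that match at most two queries.

Two questions remain open. First, we do not know whether Theorem 10(a) holds with a constant factor for hyperedges of unbounded size. The logarithms in our proof arise from treating different scales separately. Second, the hardness result covers only classes defined by finitely many patterns. For other classes of bounded VC-dimension, Theorem 6 gives a polylogarithmic factor as long as $\sigma$ is polylogarithmic, but we do not prove that faster growth of $\sigma$ forces hardness.
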